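# Binary Expansion Testing of Conditional Independence at Every Depth, Without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies rank tests of conditional independence between X and Y given Z that are computed from regression residuals, such as the DeepBET test of [Yang et al., 2025]. We show that these tests do not need sample splitting. Let arbitrary learners be fitted on all n observations, with root mean squared errors $r_1,r_2$, and let Gaussian noise of scale $\tau$ be added to the residuals. Under the null hypothesis of the additive noise model, the scatterplot of residual ranks can be turned into an exactly uniform permutation by moving at most $nr_1r_2/\tau^2$ points on average. The bound holds in finite samples and covers all depths at once. It requires no condition on the error laws or on the complexity or stability of the learners. For neural networks and regular errors, the added noise can be dropped. We derive hypergeometric and Gaussian-maximum limits up to the full depth $\log_2 n$, and full-sample oracle power at fixed depth. The required product rate is sharp for black-box learners. We also show that the original DeepBET theorem, which omits such a rate condition, is false as stated.

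## 1 Introduction

Many procedures for causal discovery and variable selection rest on tests of conditional independence. Given scalar variables X, Y and confounders Z, we consider

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

DeepBET [Yang et al., 2025] regresses X and Y on Z with deep neural networks (DNNs). It then applies binary expansion testing (BET) [Zhang, 2019] to held-out residuals. Its main theorem asserts that each symmetry statistic keeps its hypergeometric null limit, whatever the smoothness $p$ and intrinsic dimension $d_*$ of the regression functions. A second theorem treats the maximal statistic at depths $o(\log n)$.

Related work deals with estimated residuals in three ways.

- **Smooth statistics.** The generalised covariance measure [Shah and Peters, 2020] allows arbitrary in-sample fits when $r_1r_2=o(n^{-1/2})$. [Ai and Niu, 2026] calibrate it by permutation under a stability condition. Partial copula tests [Bergsma, 2011, Petersen and Hansen, 2021] treat sufficiently regular statistics of estimated conditional distribution functions.
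- **Restricted learners.** Limit theorems for residual empirical copulas [Gijbels et al., 2015, Neumeyer et al., 2019] assume smooth error laws and fits that lie in smoothness classes. For moment estimators, [Chen et al., 2022] assume algorithmic stability instead.
- **Held-out data.** This is the route of DeepBET, and of the doubly robust tests of [Shi et al., 2021] and [Bortolato and Roma, 2026].

To our knowledge, no existing result combines arbitrary in-sample learners with statistics as discontinuous as the bits of a rank. The obstacle is real: we give an example in which the first bit already fails although $r_1r_2=O(n^{-3/4})$. Moreover, a small regression error scrambles the deep bits, so a comparison with the ranks of the true errors cannot reach them.

Our approach has three components. First, we bound the relative entropy between each vector of residual ranks and an exchangeable vector. This uses either a little added noise or a covering number. Second, we prove a new transport inequality: the table formed from two independent vectors is close to a randomly paired table, and the distance is at most twice the *geometric mean* of the two entropies. Third, we prove a Gaussian approximation for the randomly paired table at all depths.

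These components have precedents. Added noise replaces data splitting in selective inference [Rasines and Young, 2023], and [Russo and Zou, 2016] control adaptivity through information bounds. Our transport proof combines the permutation martingale of [Maurey, 1979] with the entropy argument of [Marton, 1986]. The closest inequality we know is that of [Samson, 2017] for a single random permutation. Entropy has also been used to study products of independent binary sequences [Shamai and Wyner, 1990] and of permutations [Eberhard, 2016].

Section 2 presents the procedure and the main results. Section 3 gives three examples that mark their limits, and Section 4 concludes. All proofs are in the Appendix.

## 2 A full-sample DeepBET procedure

Let $(X_i,Y_i,Z_i)$, $i\le n$, be i.i.d. with

$$X_i=h(Z_i)+\epsilon_i,\qquad Y_i=g(Z_i)+\nu_i,$$

where $(\epsilon_i,\nu_i)$ is independent of $Z_i$. Let $\hat h$ be any estimator computed from $(X_i,Z_i)_{i\le n}$, and $\hat g$ any estimator computed from $(Y_i,Z_i)_{i\le n}$. Both may use random seeds that are independent of the data.

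The test uses the first $m$ observations, where $4\le m\le n$. Our main interest is in $m=n$. For $\tau_1,\tau_2\ge0$ and fresh independent standard normals $\xi_i,\xi_i'$, set

$$\hat\epsilon_i=X_i-\hat h(Z_i)+\tau_1\xi_i,\qquad \hat\nu_i=Y_i-\hat g(Z_i)+\tau_2\xi_i',\qquad i\le m .$$

The original DeepBET is the case in which $\tau_1=\tau_2=0$ and the fits use only the observations $i>m$.

Define $r_1^2=m^{-1}\sum_{i\le m}E\{\hat h(Z_i)-h(Z_i)\}^2$. Let $\mathcal F$ be the σ-field generated by all the $Z_i$, the observations $i>m$, and the training seeds. We say that $\hat h$ has *complexity* $H_1$ if there is an $\mathcal F$-measurable list of at most $e^{H_1}$ vectors, one of which is within $m^{-4}$ of $(\hat h(Z_i))_{i\le m}$ in the maximum norm. A held-out fit has complexity zero. Define $r_2$ and $H_2$ likewise for $\hat g$.

### 2.1 Binary expansion statistics

Fix divisors $M_1,M_2\ge2$ of $m$. Let $R_i$ be the rank of $\hat\epsilon_i$, with ties broken by index, and put $U_i=\lceil M_1R_i/m\rceil$. Define $V_i$ from $\hat\nu_i$ and $M_2$ in the same way.

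Let $N(U,V)$ be the table with entries $\#\{i:U_i=u,V_i=v\}$, and write $\hat N=N(U,V)$. When $M_1=M_2=m$, this is the whole rank scatterplot. The distance

$$\rho(N,N')=\tfrac12\sum_{u,v}|N_{uv}-N'_{uv}|$$

counts the points that must be moved to turn one table into the other. The *exact null law* is the law of $N(U,V_\pi)$, where $V_\pi$ is $V$ reordered by an independent uniform permutation. It depends only on $m,M_1,M_2$.

For BET at depths $d_1,d_2$, take $M_j=2^{d_j}$. Code the binary digits of $u-1$ as $\pm1$, and let $w_{\mathbf a}(u)$ be the product of the digits selected by the 0–1 vector $\mathbf a$. The symmetry statistics are

$$\hat S_{\mathbf{ab}}=\sum_{u,v}w_{\mathbf a}(u)w_{\mathbf b}(v)\hat N_{uv},\qquad \mathbf a\ne0,\ \mathbf b\neq0 .$$

**Theorem 1.** *Assume $H_0$. For each $j=1,2$, suppose that one of the following cases holds for the corresponding residuals, and define $\kappa_j$ accordingly.*

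| Case | Added noise | Error law | $\kappa_j$ |
|---|---|---|---|
| (a) | $\tau_j>0$ | arbitrary | $mr_j^2/(2\tau_j^2)$ |
| (b) | $\tau_j=0$ | finite Fisher information for location | $C(mr_j^2+H_j+1)\log m$ |
| (c) | $\tau_j=0$ | bounded density | $CM_j^2(mr_j^2+H_j+\log m)$ |

*Here $C$ depends only on the Fisher information or the density bound. Then $\hat N$ can be coupled with a table $N^*$ having the exact null law so that*

$$E\,\rho(\hat N,N^*)\le 2\sqrt{\kappa_1\kappa_2}. \tag{1}$$

*In particular, the symmetry statistics $S^*_{\mathbf{ab}}$ of $N^*$ satisfy*

$$\frac{S^*_{\mathbf{ab}}+m}{4}\sim\mathrm{Hypergeometric}\Big(m,\frac m2,\frac m2\Big),\qquad E\max_{\mathbf a,\mathbf b\ne0}|\hat S_{\mathbf{ab}}-S^*_{\mathbf{ab}}|\le4\sqrt{\kappa_1\kappa_2}.$$

Thus the standardized statistics have their hypergeometric limit whenever $\kappa_1\kappa_2=o(m)$. In case (a) with fixed $\tau_j$, this is the condition $r_1r_2=o(m^{-1/2})$ that [Shah and Peters, 2020] impose for a single covariance. Here it controls the entire rank scatterplot.

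In cases (a) and (b) the bound does not depend on the resolution. It therefore also gives the classical root-$m$ null limit of every rank statistic that changes by $O(1/m)$ per moved point. Examples are the coefficients of Kendall, Hoeffding and Chatterjee, and the empirical copula in the supremum norm. Case (c) uses exactly the error assumption of [Yang et al., 2025].

The product form of (1) is essential. A transport inequality for one permutation, as in [Samson, 2017], gives the order $\sqrt{m\min(\kappa_1,\kappa_2)}$, which is $o(\sqrt m)$ only if one entropy vanishes. In (1), both entropies may be nearly as large as $\sqrt m$.

Nor can (1) be strengthened to convergence in total variation. With Gaussian errors, the learners can lift observation 1 to the top of both rankings at a cost of $mr_j^2=O(\log m)$. Under the exact null law, the two top ranks coincide with probability only $1/m$.

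Next, let $L=(2^{d_1}-1)(2^{d_2}-1)$, $\ell=d_1+d_2$ and $T=\max_{\mathbf a,\mathbf b\neq0}\sqrt{m-1}\,\hat S_{\mathbf{ab}}/m$.

**Theorem 2.** *Under the conditions of Theorem 1, there is a universal constant $C$ such that*

$$\sup_t|P(T\le t)-\Phi(t)^L|\le C\Big\{\Big(\frac{\ell^7}{m}\Big)^{1/8}+\Big(\frac{\ell\kappa_1\kappa_2}{m}\Big)^{1/4}\Big\}.$$

*The same bound holds for the maximum of the absolute values, with $\{2\Phi(t)-1\}^L$, $t\ge0$, in place of $\Phi(t)^L$.*

Since $\ell\le2\log_2m$, this reaches the last bit of the ranks when $m$ is a power of two. There are then $(m-1)^2$ interactions, whereas the depth condition in Theorem 2 of [Yang et al., 2025] allows $n^{o(1)}$.

### 2.2 Using the whole sample

DeepBET repeats the split many times to recover lost power. The next result shows that one full-sample fit suffices, and that vanishing added noise costs nothing to first order. Let $S_{\mathbf{ab}}$ be the oracle statistic computed from the ranks of $(\epsilon_i,\nu_i)_{i\le m}$.

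**Theorem 3.** *Assume $H_0$, with fixed depths and fixed continuous error distributions. Suppose that $m\to\infty$, $\tau_j>0$, $r_j+\tau_j\to0$ and $\sqrt m\,r_1r_2/(\tau_1\tau_2)\to0$. Then*

$$E|\hat S_{\mathbf{ab}}-S_{\mathbf{ab}}|=o(\sqrt m).$$

*Consequently, $\hat S_{\mathbf{ab}}-S_{\mathbf{ab}}=o_p(\sqrt m)$ under every contiguous sequence of alternatives with the same $h$ and $g$.*

With $m=n$, the test therefore has the local power of BET applied to all $n$ true errors. We now specialize to the networks considered by [Yang et al., 2025].

**Corollary 1.** *Assume $H_0$, and let $\hat h,\hat g$ be the DNN estimators of Lemma 1 in the Appendix, under its conditions. Consider either of two designs:*

- *(i) the networks are trained on all the data, $m=n$, and $p>d_*/2$;*
- *(ii) $p$ and $d_*$ are arbitrary, the networks are trained on the other $n-m\ge cn$ observations, $m\to\infty$, and $m\le n^{4p/(2p+d_*)-\eta}$, for some $c,\eta>0$.*

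*Then $\ell\kappa_1\kappa_2/m\to0$, so the hypergeometric and Gaussian-maximum limits hold. This is true at all depths in case (a) with $\tau_j=1/\log m$, at all depths in case (b), and for $\ell=o(\log m)$ in case (c). In case (a), the rate conditions of Theorem 3 also hold.*

## 3 Analytical examples

Throughout this section, $Z$ is uniform on $[0,1]^{d_*}$, the errors are independent standard normals, and $m$ is even. Write $\hat S$ for the statistic at depths $d_1=d_2=1$, and let $s(z)=\operatorname{sgn}(z_1-1/2)$.

### Setting I: the product rate is sharp

**Proposition 1.** *Let $h=g=0$, $\hat h=-r_1s$ and $\hat g=-r_2s$, where $r_j\to0$ and $\sqrt m\,r_1r_2\to c\in(0,\infty)$. For fixed $\tau_1=\tau_2=\tau\ge0$,*

$$\hat S/\sqrt m\ \Rightarrow\ N\big(2c/\{\pi(1+\tau^2)\},\,1\big).$$

Hence $\kappa_1\kappa_2=o(m)$ cannot be relaxed to $\kappa_1\kappa_2=O(m)$. Also, when $m\asymp n$ and $p\le d_*/2$, the DNN error bound alone cannot imply the null limit.

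### Setting II: accurate in-sample fits can fail without added noise

**Proposition 2.** *Let $h=g=0$, $m=n$ and $\tau_1=\tau_2=0$. Put*

$$\hat h(Z_i)=\{X_i-s(Z_i)|X_i|\}\,1\{|X_i|\le n^{-1/4}\},$$

*and define $\hat g$ likewise from $Y$. Then $r_1r_2\le4n^{-3/4}$, but $\hat S/\sqrt n\Rightarrow N(2/\pi,1)$.*

So the complexity terms in cases (b) and (c) cannot be deleted. By case (a), noise of scale $1/\log n$ repairs the test for these same learners.

### Setting III: the original theorem needs a rate condition

Let $\mathcal B$ be the set of functions on $\mathbb R^{d_*}$ that vanish outside $[0,1]^{d_*}$ and have $p$-Hölder norm at most one.

**Proposition 3.** *Let $p<d_*/4$, $m/n\to c_0\in(0,1)$ and $\tau_1=\tau_2=0$. Let $\hat h,\hat g$ be any estimators based on the observations $i>m$ that are $L^2(P_Z)$-consistent in probability for every $(h,g)\in\mathcal B^2$. Then there is a fixed pair $(h,g)\in\mathcal B^2$ for which $\hat S/\sqrt m$ does not converge in law to $N(0,1)$.*

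Take, for instance, $p=1$ and $d_*=5$. Every pair in $\mathcal B^2$ satisfies the assumptions of Theorem 1 of [Yang et al., 2025], and the DNN estimators are consistent. That theorem is therefore false as stated.

The gap is in Step 2 of its proof. There, the derivative of a smoothed bit at the intermediate point of a mean value expansion is treated as zero with high probability. That derivative is nonzero whenever the estimated and true smoothed bits differ.

## 4 Discussion

We have shown that the product rate which validates a residual covariance also validates the whole binary expansion, with no sample splitting. After a small perturbation of the residuals, nothing else is needed from the learners or the error laws.

The proof of case (a) does not use additivity. It needs only that $\epsilon_i$ be a function of $(X_i,Z_i)$ that is independent of $Z_i$, and similarly for $\nu_i$. It thus applies to estimates of $F_{X|Z}(X_i|Z_i)$ and $F_{Y|Z}(Y_i|Z_i)$ for any continuous conditional laws, with $r_j^2$ their mean squared errors.

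Our distributional results concern the null and contiguous alternatives only. We also leave open whether the particular least-squares network retains the null limit when $m\asymp n$ and $d_*/4\le p\le d_*/2$.

## References

[Ai and Niu, 2026] Ai, J. and Niu, Z. Conditional independence testing through marginal permutation. arXiv:2611.03255.

[Bauer and Kohler, 2019] Bauer, B. and Kohler, M. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.*, 47.

[Bergsma, 2011] Bergsma, W. Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.

[Bortolato and Roma, 2026] Bortolato, E. and Roma, E. Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837.

[Chatterjee and Meckes, 2008] Chatterjee, S. and Meckes, E. Multivariate normal approximation using exchangeable pairs. *ALEA*, 4.

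[Chen et al., 2022] Chen, Q., Syrgkanis, V., and Austern, M. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

[Chernozhukov et al., 2015] Chernozhukov, V., Chetverikov, D., and Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162.

[Eberhard, 2016] Eberhard, S. Product mixing in the alternating group. *Discrete Analysis*.

[Gijbels et al., 2015] Gijbels, I., Omelka, M., and Veraverbeke, N. Estimation of a copula when a covariate affects only marginal distributions. *Scand. J. Statist.*, 42.

[Hoeffding, 1963] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

[Marton, 1986] Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32.

[Maurey, 1979] Maurey, B. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 288.

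[Neumeyer et al., 2019] Neumeyer, N., Omelka, M., and Hudecová, Š. A copula approach for dependence modeling in multivariate nonparametric time series. *J. Multivariate Anal.*, 171.

[Petersen and Hansen, 2021] Petersen, L. and Hansen, N. R. Testing conditional independence via quantile regression based partial copulas. *J. Mach. Learn. Res.*, 22.

[Rasines and Young, 2023] Rasines, D. G. and Young, G. A. Splitting strategies for post-selection inference. *Biometrika*, 110.

[Robins et al., 2009] Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.*, 3.

[Russo and Zou, 2016] Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

[Samson, 2017] Samson, P.-M. Transport-entropy inequalities on locally acting groups of permutations. *Electron. J. Probab.*, 22.

[Shah and Peters, 2020] Shah, R. D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.

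[Shamai and Wyner, 1990] Shamai, S. and Wyner, A. D. A binary analog to the entropy-power inequality. *IEEE Trans. Inform. Theory*, 36.

[Shi et al., 2021] Shi, C., Xu, T., Bergsma, W., and Li, L. Double generative adversarial networks for conditional independence testing. *J. Mach. Learn. Res.*, 22.

[van der Vaart and Wellner, 1996] van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer.

[Yang et al., 2025] Yang, Y., Zhang, K., and Zhong, P.-S. Testing conditional independence with deep neural network based binary expansion testing (DeepBET). *AISTATS*, PMLR 258.

[Zhang, 2019] Zhang, K. BET on independence. *J. Amer. Statist. Assoc.*, 114.

## Appendix A. Proofs

The following definition and conditions are needed only for the DNN results.

**Definition 1.** Write $p=q+\alpha$ with $q$ a nonnegative integer and $\alpha\in(0,1]$. A function is *$p$-smooth* if its partial derivatives up to order $q$ are bounded and those of order $q$ are $\alpha$-Hölder.

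A *generalized hierarchical interaction model* of order $d_*$ and level 0 has the form $f(a_1^Tz,\dots,a_{d_*}^Tz)$ with $f$ $p$-smooth. A model of level $l+1$ is a finite sum $\sum_k\theta_k(f_{1,k}(z),\dots,f_{d_*,k}(z))$, where the $f_{j,k}$ have level $l$ and the $\theta_k$ are $p$-smooth and Lipschitz.

**(C1)** $Z$ has bounded support in a fixed Euclidean space, and $h,g$ are such models of order $d_*$ and finite level.

**(C2)** The errors have mean zero, and $Ee^{cX^2}+Ee^{cY^2}<\infty$ for some $c>0$.

**Lemma 1** ([Bauer and Kohler, 2019], Theorem 1). *Assume (C1) and (C2). Consider Bauer and Kohler's hierarchical network class, tuned as in their theorem. It has fixed depth, of order $n^{d_*/(2p+d_*)}$ weights bounded by a power of $n$, and an $N$-admissible (in particular bounded and Lipschitz) activation. The least-squares fit to $n$ observations, truncated at a multiple of $\log n$, satisfies, for large $n$,*

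$$E\|\hat h-h\|_{L^2(P_Z)}^2\le C\varrho_n,\qquad \varrho_n=n^{-2p/(2p+d_*)}\log^3n .$$

*The same holds for $\hat g$.*

For a random vector $U$ of length $m$ over a finite alphabet, define $\mathcal K(U)=\inf_Q\mathrm{KL}(P_U\|Q)$, where $Q$ ranges over exchangeable laws. The next lemma is our transport inequality.

**Lemma 2.** *Let $U,V$ be independent vectors of length $m$ over finite alphabets, and let $\pi$ be an independent uniform permutation. If $\Psi$ is 1-Lipschitz for $\rho$, then*

$$|E\Psi\{N(U,V)\}-E\Psi\{N(U,V_\pi)\}|\le2\sqrt{\mathcal K(U)\mathcal K(V)} .$$

**Proof of Lemma 2.** First suppose that the multisets of entries of $U$ and $V$ are nonrandom. Then $\mathcal K(U)$ is the relative entropy of $U$ with respect to a uniform arrangement of its entries, and likewise for $V$.

Let $\Psi_k$ be the mean of $\Psi$ when the pairs $(U_i,V_i)_{i\le k}$ are kept and the remaining entries are matched uniformly at random. Thus $\Psi_0=E\Psi\{N(U,V_\pi)\}$ and $\Psi_m=\Psi\{N(U,V)\}$.

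Condition on the first $k-1$ pairs. By independence, $(U_k,V_k)$ has law $p_k\otimes q_k$, where $p_k$ is the law of $U_k$ given $U_{<k}$ and $q_k$ is the law of $V_k$ given $V_{<k}$. Let $\bar p_k,\bar q_k$ be the empirical distributions of the unused entries. Their supports contain those of $p_k,q_k$. Let $\varphi(u,v)$ be the value of $\Psi_k$ when $(U_k,V_k)=(u,v)$.

A uniform matching can be generated by giving any specified item a uniform partner and then matching the rest uniformly. Hence, for all unused $u$ and $v$,

$$\sum_{v'}\bar q_k(v')\varphi(u,v')=\Psi_{k-1}=\sum_{u'}\bar p_k(u')\varphi(u',v).$$

Both first-order terms therefore cancel:

$$E(\Psi_k-\Psi_{k-1}\mid U_{<k},V_{<k})=\sum_{u,v}(p_k-\bar p_k)(u)\,(q_k-\bar q_k)(v)\,\varphi(u,v). \tag{2}$$

Interchanging two items $v,v'$ in a matching changes two pairs, so $|\varphi(u,v)-\varphi(u,v')|\le2$. Split each signed measure in (2) into its positive and negative parts. The right side becomes $\mathrm{TV}(p_k,\bar p_k)\mathrm{TV}(q_k,\bar q_k)$ times an average of double differences of $\varphi$. Each double difference is at most 4 in absolute value.

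By Pinsker's inequality and the chain rule,

$$\sum_kE\,\mathrm{TV}(p_k,\bar p_k)^2\le\tfrac12\sum_kE\,\mathrm{KL}(p_k\|\bar p_k)=\tfrac12\mathcal K(U),$$

and likewise for $V$. Summing (2) over $k$ and applying Cauchy–Schwarz proves the claim.

In general, condition on both multisets, which preserves independence. An exchangeable law is uniform given the multiset. By the chain rule, the averages of the conditional relative entropies are thus at most $\mathcal K(U)$ and $\mathcal K(V)$. Another application of Cauchy–Schwarz finishes the proof. ∎

The next lemma is a standard bound for data-dependent selection.

**Lemma 3.** *Let $J$ be any random index in a set $\mathcal J$ with $\log|\mathcal J|\le H$.*

*(i) If $Ee^{\Xi_j}\le1$ for each $j$, then $E\Xi_J\le H$.*

*(ii) Suppose that $W^j$ has a bounded density $L_j$ with respect to a probability measure $Q_j$, and that $\log E L_j(W^j)^\lambda\le\gamma_j$ for some $\lambda\in(0,1]$. If $\bar Q$ is the average of the $Q_j$, then $\mathrm{KL}(P_{W^J}\|\bar Q)\le(2H+E\gamma_J)/\lambda$.*

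**Proof of Lemma 3.** Jensen's inequality gives $e^{E\Xi_J}\le\sum_jEe^{\Xi_j}\le e^H$, which is (i).

For (ii), note that $P(J=j,W^J\in A)\le P(W^j\in A)$. So $(J,W^J)$ has density at most $e^HL_j(w)$ with respect to $|\mathcal J|^{-1}Q_j(dw)$. By data processing, $\mathrm{KL}(P_{W^J}\|\bar Q)\le H+E\log L_J(W^J)$. Now apply (i) to $\Xi_j=\lambda\log L_j(W^j)-\gamma_j$. ∎

### Proof of Theorem 1

Under $H_0$, the vectors $U$ and $V$ are independent given $\mathcal F$. Write $\mathcal K_1,\mathcal K_2$ for $\mathcal K(U),\mathcal K(V)$ computed under the conditional law. We show below that $E\mathcal K_j\le\kappa_j$.

Lemma 2 and Cauchy–Schwarz then give $|E\Psi(\hat N)-E\Psi(N^*)|\le2\sqrt{\kappa_1\kappa_2}$ for every 1-Lipschitz $\Psi$. Kantorovich–Rubinstein duality on the finite set of tables yields (1).

Moving one point changes each symmetry statistic by at most 2. Also, $(S^*_{\mathbf{ab}}+m)/4$ is the size of the intersection of a fixed half of the sample with a uniformly chosen half. These two facts give the remaining assertions.

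By symmetry it suffices to bound $E\mathcal K_1$. In Steps 1–4, laws and expectations are conditional on $\mathcal F$. Under this conditioning, $\epsilon_1,\dots,\epsilon_m$ remain i.i.d.

**Step 1: case (a).** Put $\delta=(\hat h(Z_i)-h(Z_i))_{i\le m}$, which is a function of the vector $\epsilon$. Given $\epsilon$, the vectors $\hat\epsilon$ and $\epsilon+\tau_1\xi$ are Gaussian with covariance $\tau_1^2I$, and their means differ by $\delta$. Hence

$$\mathrm{KL}\big(P_{(\epsilon,\hat\epsilon)}\,\|\,P_{(\epsilon,\epsilon+\tau_1\xi)}\big)=E\|\delta\|^2/(2\tau_1^2). \tag{3}$$

Under the second law the coordinate pairs are i.i.d., so the rank labels are exchangeable. Data processing bounds $\mathcal K_1$ by (3). Averaging over $\mathcal F$ gives $\kappa_1$.

**Step 2: reduction to a finite list.** In cases (b) and (c), the error density $f$ is bounded by some $B$. In case (b) we may take $B=\sqrt{I_f}\ge\int|f'|$, where $I_f$ is the Fisher information.

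Write $H=H_1$. Subtract $(h(Z_i))_{i\le m}$ from the vectors in the list to obtain vectors $\delta^j$, and put $e^j=\epsilon-\delta^j$. For some random index $J$, we have $\|\hat\epsilon-e^J\|_\infty\le m^{-4}$. Let $\mathcal E=E\|\delta^J\|^2$. Its average over $\mathcal F$ is at most $2mr_1^2+1$.

Let $G_j$ be the average of the distribution functions of $e^j_1,\dots,e^j_m$, and put $x_i^j=G_j(e_i^j)$. The function $G_j$ is $B$-Lipschitz. For fixed $j$, the $x_i^j$ are independent and their average law is uniform on $[0,1]$. Each therefore has a density bounded by $m$.

Set $\eta_0=(2B+1)m^{-4}$. Call $i$ *crowded* if $|x_i^J-x_k^J|\le\eta_0$ for some $k\ne i$. If $i$ is not crowded, then $|e_i^J-e_k^J|>2m^{-4}$ for all $k\neq i$. Its ranks in $\hat\epsilon$, $e^J$ and $x^J$ then coincide.

Let $D_j$ count the indices $i$ with $|x_i^j-x_k^j|\le\eta_0$ for some $k<i$. Given the earlier coordinates, each such event has probability at most $2m^2\eta_0$. Thus

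$$E\,m^{D_j}\le(1+2m^3\eta_0)^m\le e^{4B+2}.$$

Lemma 3(i) gives $E D_J\log m\le H+4B+2$. The same argument applies with $k>i$. So the number $D$ of crowded indices satisfies $ED\log m\le2H+8B+4$.

Now suppose that two random vectors $W,W'\in\{1,\dots,m\}^m$ agree at all uncrowded indices. Either one is determined by the other together with the number, positions and values of the discrepancies. Their Shannon entropies therefore satisfy

$$|\mathrm{Ent}(W)-\mathrm{Ent}(W')|\le\log(m+1)+2ED\log m\le C(H+\log m). \tag{4}$$

**Step 3: case (b).** Fix $j$. Let $f_i=f(\cdot+\delta_i^j)$, $\bar f=m^{-1}\sum_if_i$, $Q_j=\bar f^{\otimes m}$ and $\lambda=1/\log m$. For $0\le y\le m$,

$$y^{1+\lambda}-1-(1+\lambda)(y-1)\le11(\sqrt y-1)^2 .$$

Indeed, for $y\le4$, concavity of $y^\lambda$ bounds the left side by $\lambda(y-1)^2\le9(\sqrt y-1)^2$. For $y\ge4$, the left side is at most $ey\le4e(\sqrt y-1)^2$.

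Apply this with $y=f_i/\bar f\le m$ and integrate against $\bar f$. For the density $L_j$ of $e^j$ with respect to $Q_j$, we obtain

$$\log EL_j(e^j)^\lambda\le11\sum_i\big\|\sqrt{f_i}-\sqrt{\bar f}\big\|_2^2\le44\sum_i\big\|\sqrt{f_i}-\sqrt f\big\|_2^2\le11I_f\|\delta^j\|^2 .$$

The second inequality uses the triangle inequality and convexity of the squared Hellinger distance. The third uses $\|(\sqrt f)'\|_2^2=I_f/4$.

Under $\bar Q$, the rank vector is uniform. Let $R^J$ be the rank vector of $e^J$. Lemma 3(ii) and data processing give

$$\log m!-\mathrm{Ent}(R^J)\le(2H+11I_f\mathcal E)\log m .$$

By (4) and data processing,

$$\mathcal K_1\le\log m!-\mathrm{Ent}(R)\le C(\mathcal E+H+1)\log m .$$

**Step 4: case (c).** Write $M=M_1$. For thresholds $0\le t_1\le\dots\le t_{M-1}\le1$ in $m^{-4}\mathbb Z$, define

$$W_i^{j,t}=1+\#\{c:x_i^j>t_c\}.$$

The logarithm of the number of pairs $(j,t)$ is at most $H'=H+M\log(m^4+1)$.

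Let $\hat t_c$ be the $(cm/M)$-th smallest of the $x_i^J$, rounded up to the grid. Since $\eta_0\ge m^{-4}$, an uncrowded index has $x_i^J>\hat t_c$ exactly when $R_i>cm/M$. Thus $W^{J,\hat t}$ and $U$ agree at uncrowded indices.

Each set $\{G_j\le y\}$ is a half-line, possibly empty or all of $\mathbb R$. Comparing the law of $x^j_i$ with the average law gives, for $y\in[0,1]$,

$$|P(x_i^j\le y)-y|\le\frac Bm\sum_k|\delta_i^j-\delta_k^j|\le B\big(|\delta_i^j|+\|\delta^j\|/\sqrt m\big).$$

Let $p_i$ be the law of $W_i^{j,t}$. Let $L_{j,t}$ be the density of $W^{j,t}$ with respect to the uniform law on $\{1,\dots,M\}^m$. By independence,

$$\log EL_{j,t}(W^{j,t})\le M\sum_{i,c}\{p_i(c)-1/M\}^2\le CM^2\Big(\|\delta^j\|^2+m\max_c|t_c-c/M|^2\Big). \tag{5}$$

Let $\hat G_j$ be the empirical distribution function of $x^j$. By monotonicity,

$$\max_c|\hat t_c-c/M|\le2/m+\max_{1\le k\le m}|\hat G_J(k/m)-k/m| .$$

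Hoeffding's inequality gives $E\exp[m\{\hat G_j(y)-y\}^2]\le3$. Applying Lemma 3(i) to the pairs $(j,k)$ yields $mE\max_c|\hat t_c-c/M|^2\le C(H+\log m)$.

Finally, use Lemma 3(ii) for the pairs $(j,t)$, with $\lambda=1$, the bound $H'$ and (5). Together with (4), this gives

$$\mathcal K_1\le m\log M-\mathrm{Ent}(U)\le CM^2(\mathcal E+H+\log m).$$

Averaging the bounds of Steps 3 and 4 over $\mathcal F$ completes the proof. ∎

### Proof of Theorem 2

We use exchangeable pairs as in [Chatterjee and Meckes, 2008], and a smoothed maximum as in [Chernozhukov et al., 2015]. Let $W=(\sqrt{m-1}\,S^*_{\mathbf{ab}}/m)\in\mathbb R^L$ and $S_{\max}=\max_{\mathbf a,\mathbf b\ne0}|S^*_{\mathbf{ab}}|$.

Each $S^*_{\mathbf{ab}}$ is twice a sum of $m/2$ draws without replacement from $m$ balanced signs. The comparison with sampling with replacement ([Hoeffding, 1963], Theorem 4) gives $Ee^{tS^*_{\mathbf{ab}}}\le e^{mt^2}$. Since $\log(2L)\le\ell$, it follows that $ES_{\max}\le2\sqrt{m\ell}$.

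**Step 1: a random transposition.** Realize $N^*$ by uniformly paired labels $(u_i,v_i)$. Swap $v_I$ and $v_{I'}$, where $I,I'$ are independent uniform indices. The resulting vector $W'$ has the law of $W$, and $S^*_{\mathbf{ab}}$ changes by

$$\Delta_{\mathbf{ab}}=-\{w_{\mathbf a}(u_I)-w_{\mathbf a}(u_{I'})\}\{w_{\mathbf b}(v_I)-w_{\mathbf b}(v_{I'})\}.$$

Let $E'$ denote the average over $I,I'$. Then $E'(W'-W)=-2W/m$ and $\|W'-W\|_\infty\le4/\sqrt m$.

Extend the notation $S^*$ to zero indices. Then $S^*_{00}=m$, and $S^*_{\mathbf{ce}}=0$ if exactly one index is zero. We have $w_{\mathbf a}w_{\mathbf a'}=w_{\mathbf a+\mathbf a'}$, with addition modulo 2. So $m^2E'\Delta_{\mathbf{ab}}\Delta_{\mathbf a'\mathbf b'}$ is a sum of 16 terms $\pm S^*_{\mathbf{ce}}S^*_{\mathbf c'\mathbf e'}$, where

$$(\mathbf c,\mathbf c')\in\{(\mathbf a+\mathbf a',0),\,(0,\mathbf a+\mathbf a'),\,(\mathbf a,\mathbf a'),\,(\mathbf a',\mathbf a)\},$$

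and similarly for $(\mathbf e,\mathbf e')$. If $(\mathbf a,\mathbf b)=(\mathbf a',\mathbf b')$, four of these terms have all indices zero and equal $+m^2$. In all cases, every other term is at most $mS_{\max}$ in absolute value. Hence every entry of

$$\tfrac m4E'(W'-W)(W'-W)^T-I_L$$

is at most $(1+4S_{\max})/m$ in absolute value.

**Step 2: smooth test functions.** For a smooth $\phi$, let $b_k$ be the supremum of the sum of the absolute values of its $k$-th partial derivatives. Let $G\sim N(0,I_L)$ and put

$$\psi(w)=-\int_0^\infty\big[E\phi\big(e^{-t}w+\sqrt{1-e^{-2t}}\,G\big)-E\phi(G)\big]dt .$$

This function solves $\operatorname{tr}\nabla^2\psi-w\cdot\nabla\psi=\phi-E\phi(G)$, and its derivative sums are also bounded by $b_k$. Expand $0=\frac m2E\{\psi(W')-\psi(W)\}$ to second order. Step 1 gives

$$|E\phi(W)-E\phi(G)|\le C\big(b_2\sqrt{\ell/m}+b_3/\sqrt m\big).$$

By Theorem 1, replacing $S^*$ with $\hat S$ adds at most $4b_1\sqrt{\kappa_1\kappa_2/m}$.

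**Step 3: the maximum.** Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $0<\gamma\le1$, let

$$\phi(w)=\chi\Big(\frac1\gamma\Big\{\frac\gamma\ell\log\sum_je^{\ell w_j/\gamma}-t\Big\}\Big).$$

Then $1\{\max_j w_j\le t\}\le\phi(w)\le1\{\max_j w_j\le t+2\gamma\}$. Differentiation gives $b_k\le C\ell^{k-1}\gamma^{-k}$ for $k=1,2,3$.

The maximum of at most $2L$ jointly Gaussian standard normal variables falls in an interval of length $2\gamma$ with probability at most $C\gamma\sqrt\ell$ ([Chernozhukov et al., 2015], Theorem 3). So the Kolmogorov distance is at most

$$C\big\{\gamma\sqrt\ell+\ell^2\gamma^{-3}m^{-1/2}+\gamma^{-1}\sqrt{\kappa_1\kappa_2/m}\big\}.$$

Choose $\gamma\sqrt\ell=(\ell^7/m)^{1/8}+(\ell\kappa_1\kappa_2/m)^{1/4}$. We may assume that this is at most one, since otherwise the claim is trivial. This gives the stated bound. For absolute values, apply the smoothed maximum to $(w,-w)$. ∎

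### Proof of Theorem 3

Let $U^0,V^0$ be the oracle labels. Put $\hat A_i=w_{\mathbf a}(U_i)$ and $A_i=w_{\mathbf a}(U_i^0)$, and define $\hat B_i,B_i$ likewise.

Apply Lemma 2, given $\mathcal F$, to the enlarged labels $(U_i,U_i^0)$ and $(V_i,V_i^0)$. Equation (3) concerns the joint law of $(\epsilon,\hat\epsilon)$, so it bounds $\mathcal K$ for these labels too. The quantity $|\hat S_{\mathbf{ab}}-S_{\mathbf{ab}}|$ is a 4-Lipschitz function of their table. Hence

$$E|\hat S_{\mathbf{ab}}-S_{\mathbf{ab}}|\le8\sqrt{\kappa_1\kappa_2}+E|\langle\hat A-A,\hat B_\pi\rangle|+E|\langle A,(\hat B-B)_\pi\rangle| .$$

The first term is $o(\sqrt m)$. For vectors with zero sum, $E\langle x,y_\pi\rangle^2=\|x\|^2\|y\|^2/(m-1)$. By symmetry, it therefore suffices to show that $E\|\hat A-A\|^2=o(m)$.

Let $R_i^0$ be the rank of $\epsilon_i$. For $t>0$,

$$|R_i-R_i^0|\le\#\{k\ne i:|\epsilon_k-\epsilon_i|\le2t\}+\#\{k:|\hat\epsilon_k-\epsilon_k|>t\}+m\,1\{|\hat\epsilon_i-\epsilon_i|>t\}.$$

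It follows that

$$m^{-2}\sum_iE|R_i-R_i^0|\le P(|\epsilon_1-\epsilon_2|\le2t)+2(r_1^2+\tau_1^2)/t^2 .$$

Letting $m\to\infty$ and then $t\to0$ shows that the left side tends to zero.

For any $\eta>0$, we can have $U_i\ne U_i^0$ only if $|R_i-R_i^0|>\eta m$, or if $R_i^0$ is within $\eta m$ of one of the $M_1-1$ cell boundaries. The expected fraction of such indices is at most $2M_1\eta+o(1)$. Since $\eta$ is arbitrary, the first claim follows. The second follows from the definition of contiguity. ∎

### Proof of Corollary 1

We first show that $mr_j^2+H_j\le Cm\varrho_n$. In design (ii), this follows from Lemma 1 and $H_j=0$.

In design (i), the map from weights to truncated networks is $n^{O(1)}$-Lipschitz into the supremum norm on the support of $Z$. Discretizing the weights gives a deterministic $n^{-4}$-net $\{h_j\}$ with log-cardinality $H_1\le Cn^{d_*/(2p+d_*)}\log n$. Its elements satisfy $|h_j-h|\le\beta=C\log n$.

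Since $e^y\le1+2y$ on $[0,1]$, the variables

$$\Xi_j=\beta^{-2}\Big\{\sum_i(h_j-h)^2(Z_i)-2n\|h_j-h\|_{L^2(P_Z)}^2\Big\}$$

satisfy $Ee^{\Xi_j}\le1$. Apply Lemma 3(i) to the net point nearest to $\hat h$, and then Lemma 1. This gives $nr_1^2\le C(n\varrho_n+\beta^2H_1+1)\le Cn\varrho_n$. The same holds for $\hat g$.

In both designs, $m\le n^{4p/(2p+d_*)-\eta}$ for some $\eta\in(0,1)$. Hence $m\varrho_n=O(m^{1/2-\eta/3})$. The remaining factors in $\ell\kappa_1\kappa_2$ are $m^{o(1)}$ in each stated case, so $\ell\kappa_1\kappa_2\le m^{1-2\eta/3+o(1)}$. In case (a), the same bounds give the rate conditions of Theorem 3. ∎

### Proofs for Section 3

We use the convention $\operatorname{sgn}(0)=-1$.

**Lemma 4.** *Suppose that the pairs $(\hat\epsilon_i,\hat\nu_i)$ are i.i.d. with distribution function $F_m$. Suppose that both the supremum norm and the Lipschitz constant of $F_m(x,y)-\Phi(x)\Phi(y)$ tend to zero. Then the marginal medians $x_m,y_m$ tend to zero, and*

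$$\hat S=\sum_{i\le m}\operatorname{sgn}(\hat\epsilon_i-x_m)\operatorname{sgn}(\hat\nu_i-y_m)+o_p(\sqrt m).$$

**Proof of Lemma 4.** For large $m$, the marginal distribution functions have slopes bounded above, and bounded below on $[-1,1]$. Hence $x_m,y_m\to0$. The $(m/2)$-th order statistics $\hat x,\hat y$ are within $O_p(m^{-1/2})$ of them.

Put $\Lambda(x,y)=\sum_i\operatorname{sgn}(\hat\epsilon_i-x)\operatorname{sgn}(\hat\nu_i-y)$, so that $\hat S=\Lambda(\hat x,\hat y)$. Fix $K$ and consider the square $|x-x_m|,|y-y_m|\le Km^{-1/2}$.

The function $E\Lambda/m$ equals $\{2\Phi(x)-1\}\{2\Phi(y)-1\}$ plus an $o(1)$-Lipschitz function. The first part has zero gradient at the origin. So $E\Lambda$ varies by $o(\sqrt m)$ on the square.

The summands of $\Lambda(x,y)-\Lambda(x_m,y_m)$ form a VC class of bounded index, with an envelope of $L^2$ norm $O(m^{-1/4})$. For such a class, the expected supremum of the centered sum is at most $C\sqrt m$ times that norm ([van der Vaart and Wellner, 1996], Theorem 2.14.1). This is $o(\sqrt m)$. ∎

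Lemma 4 applies to $N(0,I_2)*\mu_m$ whenever $\mu_m$ converges weakly to the point mass at zero. This is because $\Phi(x)\Phi(y)$ and its gradient are bounded and uniformly continuous.

**Proof of Proposition 1.** After division by $\sigma=\sqrt{1+\tau^2}$, the residual law is such a convolution, and its medians are zero. The summands in Lemma 4 are i.i.d. signs with mean

$$\{2\Phi(r_1/\sigma)-1\}\{2\Phi(r_2/\sigma)-1\}\sim2r_1r_2/(\pi\sigma^2).$$

The central limit theorem gives the result. ∎

**Proof of Proposition 2.** Put $t=n^{-1/4}$. Then $r_j^2\le4t^2P(|X_1|\le t)\le4t^3$.

The residual $\hat\epsilon_i$ equals $s(Z_i)|X_i|$ if $|X_i|\le t$, and equals $X_i$ otherwise. So the residual pairs are i.i.d. with distribution function $\Phi(x)\Phi(y)+k(x)k(y)$, where

$$k(x)=\int_{-\infty}^x\operatorname{sgn}(u)1\{|u|\le t\}\,d\Phi(u).$$

Since $|k|\le t$ and $|k'|\le1$, Lemma 4 applies, with zero medians. Its summands have mean $\{2\Phi(t)-1\}^2\sim2/(\pi\sqrt n)$. The central limit theorem gives the result. ∎

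**Proof of Proposition 3.** We combine a Baire category argument with random bumps of the kind used by [Robins et al., 2009]. Suppose, for a contradiction, that $\hat S/\sqrt m\Rightarrow N(0,1)$ for every pair in $\mathcal B^2$.

**Step 1: a locally uniform bound.** The space $\mathcal B^2$ is compact in the supremum norm. Since the errors are Gaussian, $\pi_n(h,g)=P_{h,g}(\hat S>0)$ is continuous on it. The closed sets $\{\pi_n\le3/4\text{ for all }n\ge n_0\}$, $n_0\ge1$, cover $\mathcal B^2$.

By Baire's theorem, one of them contains a nonempty relatively open set $O$. Shrinking a point of $O$ slightly towards zero, we find $(h_0,g_0)\in O$ with both Hölder norms below one. Write $P_0$ for the corresponding law of the data.

**Step 2: an expansion under $P_0$.** Let

$$S^\dagger=\sum_{i\le m}\operatorname{sgn}\{X_i-h_0(Z_i)\}\operatorname{sgn}\{Y_i-g_0(Z_i)\}.$$

Condition on the training data and seeds. By consistency, Lemma 4 applies along subsequences on which the estimators converge almost surely. Each of its summands differs from the corresponding summand of $S^\dagger$ with conditional probability $o_p(1)$. Chebyshev's inequality therefore gives

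$$\hat S/\sqrt m=S^\dagger/\sqrt m+\Gamma_n+o_p(1),$$

where $\Gamma_n$ depends only on the training data and seeds. In particular, $\Gamma_n$ is independent of $S^\dagger$.

Both $\hat S/\sqrt m$ and $S^\dagger/\sqrt m$ converge to $N(0,1)$. Comparing characteristic functions gives $Ee^{it\Gamma_n}\to1$ for every $t$. Thus $\hat S-S^\dagger=o_p(\sqrt m)$ under $P_0$.

**Step 3: a contiguous mixture of nulls.** Let $k=\lceil n^{1/d_*}\rceil$. Fix a smooth nonzero $\psi$, supported in $(0,1)^{d_*}$, with $|\psi|\le1$. Put $b=cm^{-1/4}$, where $2c^2\|\psi\|_2^2/\pi=5$. For signs $\omega_j$ indexed by $j\in\{0,\dots,k-1\}^{d_*}$, define

$$\zeta_\omega(z)=b\sum_j\omega_j\psi(kz-j).$$

Its Hölder norm is $O(bk^p)=o(1)$, because $p<d_*/4$. So $(h_0+\zeta_\omega,g_0+\zeta_\omega)\in O$ for all $\omega$ once $n$ is large.

Let $\bar P$ be the uniform mixture of the corresponding laws. By Step 1, $\bar P(\hat S>0)\le3/4$ for large $n$.

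Let $\omega,\omega'$ be independent uniform sign vectors, and let $\bar\omega$ be the average of the $k^{d_*}\ge n$ products $\omega_j\omega_j'$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get, for large $n$,

$$\begin{aligned}E_0\Big(\frac{d\bar P}{dP_0}\Big)^2&=E_{\omega,\omega'}\Big(\int_{[0,1]^{d_*}} e^{2\zeta_\omega\zeta_{\omega'}}\Big)^n\le E\exp\big(2nb^2\|\psi\|_2^2\,\bar\omega+4nb^4\big)\\&\le\exp(6nb^4)=O(1).\end{aligned}$$

Hence $\bar P$ is contiguous to $P_0$, and $\hat S-S^\dagger=o_p(\sqrt m)$ under $\bar P$ as well.

Under each component of the mixture, $S^\dagger$ has variance at most $m$ and mean

$$m\int\{2\Phi(b\psi)-1\}^2=\{5+o(1)\}\sqrt m .$$

Chebyshev's inequality gives $\bar P(S^\dagger>\sqrt m)\ge15/16-o(1)$. Therefore $\bar P(\hat S>0)\ge15/16-o(1)$, which contradicts the bound $3/4$. ∎
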